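\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fa}{f_{\mathrm{app}}}

\begin{document}
\title{Sharp H\"older Thresholds for the Approximate Lloyd-Max and Envelope Quantizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The approximate Lloyd-Max (ALM) algorithm of Anavangot and Kumar replaces the source density by a secant line in every level update. We ask how rough the density can be before this spoils the quantizer. For strictly positive densities on $[0,1]$, the threshold is the H\"older exponent $1/3$. Above it, all fixed points of ALM are asymptotically optimal as the number of levels $K$ grows. So are all iterates after $O(K^2\log K)$ sweeps, provided the largest initial gap is below a constant that does not depend on $K$. At exponent $1/3$ both statements can fail, by an arbitrarily large factor in distortion. For the approximate envelope quantizer the corresponding threshold is $1/2$. The approximation can also outperform the exact method. We give a density, H\"older of every order below $1$, on which Lloyd's iteration started from the uniform quantizer stays at a poor local minimum for infinitely many $K$, while ALM from the same start is asymptotically optimal.
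\end{abstract}

\begin{IEEEkeywords}
Quantization (signal), Lloyd-Max algorithm, piecewise linear approximation, H\"older continuity, high resolution theory
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{} device with little computing power can evaluate a density more easily than it can integrate one. With this in mind, Anavangot and Kumar~\cite{AK18} proposed two schemes for quantizer design, the Approximate Lloyd-Max quantizer (ALM) and the Approximate Envelope Quantizer (AEQ). To update a level, each scheme evaluates the density at the two neighboring levels, joins the two values by a line, and solves the optimality condition for that line.

The justification in~\cite{AK18} is a Taylor expansion, under a bound on the slope of the density. It is natural to ask how much smoothness the schemes really need. A count of errors suggests that a bounded slope is close to necessary. For a H\"older density of order $\alpha$, the secant misjudges the ratio of two adjacent gaps by as much as $K^{-\alpha}$. There are $K$ such ratios, and their errors compound.

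We show that this count is misleading. The errors of the secant cancel along the quantizer, to second order for ALM and to first order for AEQ. Our results, all for strictly positive densities on $[0,1]$, are as follows.
\begin{enumerate}
\item If $\alpha>1/3$ for ALM, or $\alpha>1/2$ for AEQ, then all fixed points are asymptotically optimal (Theorem~\ref{th:fixed}).
\item In the same ranges, the iteration becomes asymptotically optimal within $O(K^2\log K)$ sweeps and remains so. This holds from every start whose largest gap is below a constant independent of $K$ (Theorem~\ref{th:main}).
\item Both results fail at the threshold exponents. For every $\alpha<1/3$, ALM can fail even from the uniform quantizer (Theorem~\ref{th:sharp}).
\item No H\"older exponent below $1$ gives the exact Lloyd iteration such a guarantee (Proposition~\ref{pr:lloyd}).
\end{enumerate}

\textit{Key ideas}: Multiply each gap by the sixth roots of the density at its two ends. At a fixed point of ALM, this product is constant up to the cubic variation of the log-density. For AEQ the quadratic variation appears instead. The iteration is harder to treat, since we have neither a decreasing cost nor a contraction. We write it as a discrete heat equation whose forcing is, for $\alpha<1/2$, too large to be estimated one sweep at a time. We then show that the paths of the levels are regular enough for the forcing to be summed in time by Young's method. This second mechanism also works exactly when $\alpha>1/3$.

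\section{Related Literature}
The optimality conditions for scalar quantizers are due to Lloyd and Max~\cite{Lloyd,Max}. The optimal point density, proportional to $f^{1/3}$, goes back to Panter and Dite~\cite{PD}; see the survey~\cite{GN}. For fixed $K$, Kieffer~\cite{Kieffer} proved exponential convergence of Lloyd's iteration under a log-concavity assumption. Wu~\cite{Wu} studied continuous positive densities, and Portales, Cazelles and Pauwels~\cite{PCP} proved convergence for globally subanalytic densities with compact convex support. The last two results concern convergence to a stationary point, and do not compare its distortion with the optimum.

The closest analysis for growing $K$ that we know is by Caglioti, Golse and Iacobelli~\cite{CGI}. They compare the gradient flow of the exact distortion with a parabolic equation, uniformly in time, and recover the $f^{1/3}$ law. Their density is of class $C^{3,\alpha}$ and close to a constant in $C^2$, and their initial levels follow a smooth profile. We share their parabolic viewpoint. The schemes studied here come from~\cite{AK18}, which credits the odd-even ordering to Maheshwari and Kumar. ALM is developed further in~\cite{AK21}. We take the definitions from~\cite{AK18} and use none of its convergence statements.

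Several ideas below have counterparts elsewhere. Symmetric step size recursions with a nearly conserved quantity occur in geometric integration~\cite{HS}, and cubic remainders of symmetric sums occur in stochastic calculus~\cite{GNRV}. A conservation law with a cubic defect also produces the exponent $1/3$ in Onsager's conjecture~\cite{CET,Isett}. Our counterexamples, like the constructions in that subject, add oscillations at rapidly increasing frequencies. The summation in time is Young's argument~\cite{Young}. To our knowledge, neither ALM nor AEQ has been analyzed below Lipschitz regularity.

\textit{Notations}: $\|\cdot\|$ is the maximum norm or the operator norm it induces, and $\br{j}=j+1$. Vectors are multiplied entrywise. The constants $C,c>0$ may change from line to line. They never depend on $K$, the iteration count or the initialization.

\textit{Organization}: Section~\ref{sec:setup} describes the updates and their fixed points. Section~\ref{sec:iter} analyzes the iteration, and Section~\ref{sec:sharp} gives the counterexamples. Supporting proofs are in the appendices.

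\section{Level Updates for H\"older Densities}\label{sec:setup}
\subsection{Assumptions on the source and measure of optimality}
Throughout, $f$ is a continuous, strictly positive probability density on $[0,1]$, and $K\ge4$. We write $f\in C^\alpha$ if $|f(x)-f(x')|\le C|x-x'|^\alpha$. Put
\[
g=\log f,\quad \lambda=\frac{f^{1/3}}{\int_0^1 f^{1/3}},\quad w=\sqrt\lambda,\quad \Psi(x)=\int_0^x\lambda .
\]
A \emph{level vector} is $0=q_0<q_1<\dots<q_N=1$. Its gaps are $h_k=q_k-q_{k-1}$, and its \emph{mesh} is $\max_k h_k$. The output levels are $q_1,\dots,q_K$. The two schemes use the following conventions.
\begin{itemize}
\item ALM: $N=K+1$ and $p=3$. The source is rounded to the nearest output level. Set $\ell_1=\ell_N=1/2$, and $\ell_k=1$ otherwise. We call $1$ and $K$ the \emph{end indices}.
\item AEQ: $N=K$ and $p=2$. The source is rounded up. Set all $\ell_k=1$. There are no end indices.
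\end{itemize}
The other indices in $\{1,\dots,N-1\}$ are called \emph{interior}. The uniform quantizer has levels $\xi_k=(\ell_1+\dots+\ell_k)/K$.

Let $\cR(q)$ be the mean square error, and let $\cR_K^*$ be its minimum for the given rounding rule. We recall the standard high resolution formula. Let $\nu$ be a continuous positive density with distribution function $V$. If
$V(q_k)-V(q_{k-1})=(1+o(1))\ell_k/K$
uniformly in $k$ along a sequence $K\to\infty$, then
\begin{equation}\label{eq:bennett}
\frac{\cR(q)}{\cR_K^*}\longrightarrow\int_0^1\frac{\lambda^3}{\nu^2}.
\end{equation}
Indeed, Riemann sums give $K^2\cR(q)\to c_*\int f/\nu^2$, with $c_*=1/12$ for ALM and $c_*=1/3$ for AEQ. The cells of an optimal quantizer shrink, because $\min f>0$. Each such cell $I$ costs at least $(c_*-o(1))(\int_I f^{1/3})^3$. Jensen's inequality then gives $K^2\cR_K^*\ge(c_*-o(1))(\int f^{1/3})^3$, and $\nu=\lambda$ attains this bound.

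We measure the quality of $q$ by its worst relative gap error,
\[
d(q)=\max_k\Big|\frac{K}{\ell_k}\big(\Psi(q_k)-\Psi(q_{k-1})\big)-1\Big| .
\]
By \eqref{eq:bennett}, $d(q)\to0$ implies $\cR(q)/\cR_K^*\to1$. The latter is what we mean by \emph{asymptotically optimal}.

\subsection{ALM and AEQ level updates}
Fix $1\le k<N$. Let $\fa$ be the affine function that agrees with $f$ at $q_{k-1}$ and $q_{k+1}$. The updated level $q_k^+$ is the root $u\in(q_{k-1},q_{k+1})$ of
\begin{align*}
\text{ALM:}\quad&\int_{b^-}^{b^+}(u-x)\fa(x)\,dx=0,\\
\text{AEQ:}\quad&\int_{q_{k-1}}^{u}2(u-x)\fa(x)\,dx=(q_{k+1}-u)^2\fa(u).
\end{align*}
Here $b^\pm=(u+q_{k\pm1})/2$, except that $b^-=0$ for $k=1$ and $b^+=1$ for $k=K$. These are the polynomial equations of~\cite{AK18}. A \emph{sweep} updates all odd levels and then all even levels. The vector after $n$ sweeps is $q^{(n)}$.

\begin{prop}[Form of the updates]\label{pr:rule}
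The root is unique. With $s_k=g(q_{k+1})-g(q_{k-1})$, it equals
\begin{equation}\label{eq:update}
q_k^+=q_{k-1}+\theta_k(s_k)(q_{k+1}-q_{k-1}).
\end{equation}
The function $\theta_k:\mathbb R\to(0,1)$ is smooth. It depends only on the scheme and on whether $k$ is interior, the left end or the right end. The function
\[
\Theta_k=\log\frac{\theta_k/\ell_k}{(1-\theta_k)/\ell_{k+1}}
\]
satisfies $\Theta_k(0)=0$ and $\Theta_k'(0)>0$. For interior $k$,
\begin{equation}\label{eq:expand}
\Theta_k(s)=s/6+\kappa s^p+O(s^{p+1}),
\end{equation}
where $\kappa=-11/648$ for ALM and $\kappa=1/24$ for AEQ.
\end{prop}
The proof is in Appendix~\ref{ap:rule}.

\subsection{Insights from the fixed points}
A level vector is fixed by a sweep exactly when
\begin{equation}\label{eq:fix}
\log\frac{h_k/\ell_k}{h_{k+1}/\ell_{k+1}}=\Theta_k(s_k),\qquad 1\le k<N.
\end{equation}
Fixed points exist by Brouwer's theorem on weakly ordered vectors, since at a fixed point one zero gap would force all gaps to vanish. Write $w_k=w(q_k)$ and define
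\[
J_k=h_k\,w_{k-1}w_k/\ell_k .
\]
Since $w_{k+1}/w_{k-1}=e^{s_k/6}$, condition \eqref{eq:fix} becomes
\begin{equation}\label{eq:cons}
\log(J_k/J_{k+1})=\Theta_k(s_k)-s_k/6 .
\end{equation}
The linear term of \eqref{eq:expand} cancels, however rough $f$ is.

\begin{theorem}[Optimality of all fixed points]\label{th:fixed}
Let $f\in C^\alpha$ be strictly positive, with $1/p<\alpha\le1$. Then every fixed point satisfies
$d(q)\le CK^{-\min(\alpha,\,p\alpha-1)}$.
\end{theorem}
\begin{proof}
Let $h$ be the mesh. By Proposition~\ref{pr:rule}, the right side of \eqref{eq:cons} is $O((h_k+h_{k+1})^{p\alpha})$ at interior indices and $O(h^\alpha)$ at end indices. As $\sum h_k=1$, for all $j,k$ we get
\begin{equation}\label{eq:osc}
|\log(J_j/J_k)|\le C(h^{p\alpha-1}+h^\alpha).
\end{equation}
The right side is bounded. Hence all gaps are comparable, and $h\le C/K$. Insert this in \eqref{eq:osc}. The claim follows because the numbers
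$\Psi(q_k)-\Psi(q_{k-1})=\ell_kJ_k(1+O(h^\alpha))$
sum to $1$, while the $\ell_k$ sum to $K$.
\end{proof}

\subsection{Sweeps as perturbed linear updates}
The outcome of a sweep depends only on the even levels. Let $m=\lfloor(N-1)/2\rfloor$. Put $x_i=q_{2i}$ for $0\le i\le m$, and $x_{m+1}=1$. With $\ell_{N+1}=0$, define
\begin{align*}
L_i&=\ell_{2i-1}+\ell_{2i}, && 1\le i\le m+1,\\
\mu_i&=1/\ell_{2i}+1/\ell_{2i+1}, && 1\le i\le m .
\end{align*}
Vectors $v\in\mathbb R^m$ are extended by $v_0=v_{m+1}=0$. For such $v$, and for $e\in\mathbb R^{m+1}$, set
\[
(\nabla v)_i=\frac{v_i-v_{i-1}}{L_i},\quad (\partial e)_i=\frac{e_{i+1}-e_i}{\mu_i},\quad S=I+\partial\nabla .
\]
Our state variable is $v_i=\Psi(x_i)-\xi_{2i}$. Its \emph{slopes} are
\[
Y_i=\frac{\Psi(x_i)-\Psi(x_{i-1})}{L_i}=\frac1K+(\nabla v)_i .
\]
They are positive, and their $L$-weighted mean is $1/K$. We write $x^n,v^n,Y^n$ for the values at $q^{(n)}$, and put $\delta^n=x^{n+1}-x^n$. Let $z^n$ be the level vector obtained from $q^{(n)}$ by updating the odd levels.

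\begin{prop}[Heat equation form]\label{pr:heat}
Let $f\in C^\alpha$. There are vectors $e^n,r^n,\omega^n$ such that
\begin{equation}\label{eq:heat}
v^{n+1}=Sv^n+\partial e^n+r^n .
\end{equation}
If $\|Y^n\|,\|Y^{n'}\|\le2H\le1$, then $\|\delta^n\|\le CH$ and
\begin{align}
&\|e^n\|\le CH^{1+\alpha},\quad \|e^n-e^{n'}\|\le CH\|z^n-z^{n'}\|^\alpha,\label{eq:e}\\
&\|\omega^n\|\le CH^{\alpha},\quad \|\omega^n-\omega^{n'}\|\le C\|z^n-z^{n'}\|^\alpha,\label{eq:om}\\
&\|r^n-\omega^n\delta^n\|\le C\big(\|\delta^n\|^{1+\alpha}+H^{1+p\alpha}\big).\label{eq:r}
\end{align}
\end{prop}
\begin{proof}
For any level vector, direct substitution gives
\begin{equation}\label{eq:id}
J_{k+1}-J_k=\sigma_k(q_k^+-q_k)+\rho_k,
\end{equation}
where $\sigma_k=w_k(w_{k-1}/\ell_k+w_{k+1}/\ell_{k+1})$ and
\[
\rho_k=(h_k+h_{k+1})w_{k-1}w_k\frac{1-\theta_k(s_k)}{\ell_{k+1}}
\big(e^{s_k/6}-e^{\Theta_k(s_k)}\big).
\]
Evaluate everything at $z^n$. Its mesh is $O(H)$, so $\|\delta^n\|\le CH$. By \eqref{eq:expand}, $\rho_k=O(H^{1+p\alpha})$ for interior $k$.

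Let $\bar J_i=L_i^{-1}\sum\ell_kJ_k$, the sum being over the one or two gaps in $[x_{i-1},x_i]$. Then $\bar J_i=Y_i+\hat e_i$, where
\[
\hat e_i=\frac1{L_i}\sum h_k\int_0^1\big[w_{k-1}w_k-w(q_{k-1}+th_k)^2\big]dt .
\]
The odd levels have just been updated, so $J_{k+1}-J_k=\rho_k$ for odd $k$. Hence \eqref{eq:id} at $k=2i$ reads
\[
\sigma_{2i}\delta_i^n=\bar J_{i+1}-\bar J_i-\frac{\ell_{2i-1}}{L_i}\rho_{2i-1}-\rho_{2i}-\frac{\ell_{2i+2}}{L_{i+1}}\rho_{2i+1},
\]
where the last term is absent if $2i+1=N$.

For ALM, $\rho_1$ occurs only in the equation $i=1$, as does $\hat e_1$. Likewise $\rho_K$ and $\hat e_{m+1}$ occur only for $i=m$. Absorb these two $\rho$ terms into $\hat e_1$ and $\hat e_{m+1}$, and call the result $e^n$. For AEQ let $e^n=\hat e$. Since $\partial Y=\partial\nabla v$, we obtain
\[
\mu_i^{-1}\sigma_{2i}\,\delta_i^n=(\partial\nabla v^n+\partial e^n)_i+O(H^{1+p\alpha}).
\]
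Also $v_i^{n+1}-v_i^n=w_{2i}^2\delta_i^n+O(|\delta_i^n|^{1+\alpha})$. This gives \eqref{eq:heat} and \eqref{eq:r} with $\omega_i^n=w_{2i}^2-\sigma_{2i}/\mu_i$. The bounds \eqref{eq:om} follow from $w\in C^\alpha$.

Each entry of $e^n$ is a sum of boundedly many terms $h_k\Phi(z^n)$. Here $\Phi$ is uniformly $\alpha$-H\"older, and it is $O(H^\alpha)$ on vectors of mesh $O(H)$. With $t=\|z^n-z^{n'}\|$, such a term changes between the two times by at most
$CHt^\alpha+C\min(t,H)H^\alpha\le CHt^\alpha$.
This proves \eqref{eq:e}.
\end{proof}

\begin{prop}[Smoothing by $S$]\label{pr:smooth}
We have $\|S\|\le1$ and $\max_i(\nabla Sv)_i\le\max_i(\nabla v)_i$. With absolute constants,
\begin{align}
\|\nabla S^j\|+\|S^j\partial\|&\le C\br j^{-1/2}\log^{1/4}(j+2),\label{eq:sm}\\
\|\nabla S^j\|&\le C\sqrt K\,e^{-cj/K^2}.\label{eq:gap}
\end{align}
\end{prop}
The proof is in Appendix~\ref{ap:smooth}.

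\section{Asymptotic Analysis of the Iteration}\label{sec:iter}
Define $T(H)=\lceil AH^{-2}\log(1/H)\rceil$. By \eqref{eq:gap} we can fix the absolute constant $A\ge1$ so that
\begin{equation}\label{eq:A}
\|\nabla S^j\|\le CK^{-2}\qquad\text{for } j\ge T(2/K).
\end{equation}
When the gaps have size $H$, a forcing term is harmless over $T(H)$ sweeps if it is well below $H^2$. A direct estimate of $r^n$ gives only about $H^{1+2\alpha}$. The next proof shows that the time averages of $r^n$ are small enough.

\begin{prop}[The iteration follows the linear one]\label{pr:epoch}
Let $f\in C^\alpha$ with $1/p<\alpha\le1$, and let $0<\eta<\alpha-1/p$. There is $H_0>0$, independent of $K$, with the following property. If $\|Y^0\|\le H\le H_0$, then
\begin{equation}\label{eq:epoch}
\|\nabla(v^n-S^nv^0)\|\le H^{1+\eta},\qquad 0\le n\le2T(H).
\end{equation}
\end{prop}
\begin{proof}
We use induction. Suppose that \eqref{eq:epoch} holds for all $n<\bar n$, where $\bar n\le2T(H)$. Proposition~\ref{pr:smooth} gives $1/K+\nabla S^nv^0\le H$ entrywise. So $\|Y^n\|\le2H$ and $\|\nabla v^n\|\le2H$ for $n<\bar n$, and Proposition~\ref{pr:heat} applies at those times. We use the induction hypothesis in no other way.

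Below, $\lesssim$ hides a factor $C\log^C(1/H)$, with $C$ independent of $H$ and $\bar n$. Split $S^j$ into two or three nearly equal powers and use $S-I=\partial\nabla$. Then \eqref{eq:sm} yields, for $j\le2T(H)$,
\begin{equation}\label{eq:ker}
\begin{aligned}
\|(S-I)S^j\|+\|\nabla S^j\partial\|&\lesssim\br j^{-1},\\
\|(S-I)S^j\partial\|+\|\nabla(S-I)S^j\|&\lesssim\br j^{-3/2}.
\end{aligned}
\end{equation}
Let $\tau_*$ be the power of two in $[H^{-2/3},2H^{-2/3})$. Put $B=\tau_*^2$ and $\zeta=\alpha-1/p$. Note that $\alpha>1/3$ for both schemes.

\textit{Step 1: A first bound on the forcing.}
By \eqref{eq:om} and \eqref{eq:r},
\[
\|r^n\|\lesssim H^\alpha\|\delta^n\|+H^{1+2\alpha}.
\]
In particular $E^n=\partial e^n+r^n$ satisfies $\|E^n\|\lesssim H^{1+\alpha}$. From \eqref{eq:heat},
\[
v^{n+1}-v^n=S^n\partial\nabla v^0+E^n+\sum_{j<n}(S-I)S^{n-1-j}E^j .
\]
Since $\Psi$ is bi-Lipschitz, $\|\delta^n\|\lesssim H\br n^{-1/2}+H^{1+\alpha}$. Therefore
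\begin{equation}\label{eq:crude}
\|r^n\|\lesssim H^{1+\alpha}\br n^{-1/2}+H^{1+2\alpha},\qquad n<\bar n .
\end{equation}
For $n\ge B$ this is $\lesssim H^{5/3}$.

\textit{Step 2: Regularity in time.}
Let $P(\gamma,b)$ be the statement that
\[
\|z^{n+\tau}-z^n\|\lesssim(H\sqrt\tau)^\gamma
\]
whenever $n\ge bB$, $1\le\tau\le\tau_*$ and $n+\tau<\bar n$. The statement $P(0,1)$ is trivial. We claim that, for $0\le\gamma\le3/2$ and $b\ge1$,
\begin{equation}\label{eq:boot}
P(\gamma,b)\Rightarrow P(\gamma',b+1),\quad \gamma'=\min(1+\alpha\gamma,\tfrac32).
\end{equation}
Put $\beta=(\gamma'-1)/2\in[0,1/4]$. For $bB\le j,n<\bar n$ we have
\begin{equation}\label{eq:emod}
\|e^j-e^n\|\lesssim H^{\gamma'}|j-n|^\beta .
\end{equation}
If $|j-n|\le\tau_*$, this follows from \eqref{eq:e}, $P(\gamma,b)$ and $H\sqrt{\tau_*}\le1$. If $|j-n|>\tau_*$, the right side is at least $H^{4/3}$, so the first bound in \eqref{eq:e} suffices.

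Now take $n\ge(b+1)B$ and set $F^j=\partial(e^j-e^n)+r^j$. Solving \eqref{eq:heat} from time $n-B$ gives
\begin{align*}
v^{n+\tau}-v^n={}&\sum_{i=B}^{B+\tau-1}S^i\partial(\nabla v^{n-B}+e^n)\\
&+\sum_{i=0}^{\tau-1}S^iF^{n+\tau-1-i}\\
&+\sum_{i=0}^{B-1}(S^\tau-I)S^iF^{n-1-i}.
\end{align*}
The first sum is $\lesssim\tau H/\sqrt B\le\tau H^{5/3}$. The $r$ terms in the other two sums also contribute $\lesssim\tau H^{5/3}$, since $\|(S^\tau-I)S^i\|\lesssim\tau/\br i$. For $\tau\le\tau_*$,
\[
\tau H^{5/3}=(H\sqrt\tau)^{3/2}(\tau H^{2/3})^{1/4}\lesssim(H\sqrt\tau)^{\gamma'} .
\]
By \eqref{eq:sm}, \eqref{eq:ker} and \eqref{eq:emod}, the $e$ terms in those two sums contribute
\[
\lesssim H^{\gamma'}\Big(\tau^{\beta+1/2}+\sum_{i\ge1}i^\beta\min(i^{-1/2},\tau i^{-3/2})\Big).
\]
This is $\lesssim H^{\gamma'}\tau^{\beta+1/2}=(H\sqrt\tau)^{\gamma'}$, which settles the even levels. By \eqref{eq:update}, an odd level moves by at most
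\[
C\|x^{n+\tau}-x^n\|+CH\|z^{n+\tau}-z^n\|^\alpha\lesssim(H\sqrt\tau)^{\gamma'},
\]
where we used $P(\gamma,b)$ again. This proves \eqref{eq:boot}.

For $\gamma\le3/2$ we have $1+\alpha\gamma-\gamma\ge(3\alpha-1)/2>0$. Hence $P(3/2,b_*)$ holds for some $b_*$ depending only on $\alpha$.

\textit{Step 3: Summing the forcing over a block.}
A \emph{block} is an integer interval $[n,n+\tau_*)$ with $n\ge b_*B$ and $n+\tau_*<\bar n$. For its subintervals put
\[
\Gamma(t,\tau)=\sum_{j=t}^{t+\tau-1}(\omega^j-\omega^t)\delta^j .
\]
Then $\Gamma(t,1)=0$, and
\begin{multline*}
\Gamma(t,2\tau)=\Gamma(t,\tau)+\Gamma(t+\tau,\tau)\\
+(\omega^{t+\tau}-\omega^t)(x^{t+2\tau}-x^{t+\tau}).
\end{multline*}
By \eqref{eq:om} and Step 2, the last term is $\lesssim(H\sqrt\tau)^{3(1+\alpha)/2}$. The exponent of $\tau$ here is $3(1+\alpha)/4>1$. So the sum over dyadic $\tau$ is dominated by its largest scale:
\[
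\|\Gamma(n,\tau_*)\|\lesssim\sum_{\tau=2^i<\tau_*}\frac{\tau_*}{\tau}(H\sqrt\tau)^{3(1+\alpha)/2}\lesssim H^{1+\alpha}.
\]
Step 2 also gives $\|\omega^n(x^{n+\tau_*}-x^n)\|\lesssim H^{1+\alpha}$ and, summing over the block,
\[
\sum_j\|\delta^j\|^{1+\alpha}\lesssim\tau_*H^{3(1+\alpha)/2}\lesssim H^{1+\alpha}.
\]
Thus \eqref{eq:r} yields
\begin{equation}\label{eq:avg}
\Big\|\sum_{j=n}^{n+\tau_*-1}r^j\Big\|\lesssim H^{1+\alpha}+\tau_*H^{1+p\alpha}\lesssim\tau_*H^{2+\zeta}.
\end{equation}

\textit{Step 4: Closing the induction.}
Write $i=\bar n-1-j$. Then
\[
\nabla(v^{\bar n}-S^{\bar n}v^0)=\sum_{j<\bar n}\nabla S^i\partial e^j+\sum_{j<\bar n}\nabla S^ir^j .
\]
The first sum is $\lesssim H^{1+\alpha}$ by \eqref{eq:ker}. In the second, group the times into consecutive blocks, leaving at most $b_*B+\tau_*$ times ungrouped. By \eqref{eq:sm} and \eqref{eq:crude}, the ungrouped times contribute
\[
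\lesssim H^{1+\alpha}\sum_j\br i^{-1/2}\br j^{-1/2}+H^{1+2\alpha}\sqrt B\lesssim H^{1+\zeta}.
\]
On each block, replace $\nabla S^i$ by its value at the largest $i$ of that block. By \eqref{eq:ker} and \eqref{eq:crude}, the total error is
\begin{multline*}
\lesssim\sum_{i\ge1}\min(i^{-1/2},\tau_*i^{-3/2})\max_{B\le j<\bar n}\|r^j\|\\
\lesssim\sqrt{\tau_*}\,\big(H^{1+\alpha}/\tau_*+H^{1+2\alpha}\big)\lesssim H^{1+\alpha}.
\end{multline*}
After this replacement, \eqref{eq:avg} shows that the blocks contribute $\lesssim\sqrt{\bar n}\,H^{2+\zeta}\lesssim H^{1+\zeta}$.

The total is at most $CH^{1+\zeta}\log^C(1/H)$. This is below $H^{1+\eta}$ when $H_0$ is small.
\end{proof}

\begin{theorem}[Optimality of the iterates]\label{th:main}
Let $f\in C^\alpha$ be strictly positive, where $1/3<\alpha\le1$ for ALM and $1/2<\alpha\le1$ for AEQ. Let $0<\eta<\alpha-1/p$. There are constants $h_*,C>0$, depending only on $f,\alpha,\eta$, and an absolute constant $C_0$, such that every initialization of mesh at most $h_*$ satisfies
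\[
d(q^{(n)})\le CK^{-\eta}\qquad\text{for all } n\ge C_0K^2\log K .
\]
In particular $\cR(q^{(n)})/\cR_K^*\to1$ as $K\to\infty$, uniformly over these $n$ and these initializations.
\end{theorem}
\begin{proof}
We always have $\|v^n\|\le1$. Suppose that the slopes are at most $H$ at some time, where $4/K\le H\le H_0$. By \eqref{eq:sm} and Proposition~\ref{pr:epoch}, after $T(H)$ more sweeps they are at most
\[
\frac1K+CH\log^{-1/4}(1/H)+H^{1+\eta}\le\frac H2,
\]
once $H_0$ has been decreased suitably.

Choose $h_*$ so that $\|Y^0\|\le H_0/2$. This forces $2/K\le H_0$. Start from the largest $H\le H_0$ of the form $2^j/K$, and halve it repeatedly. The lengths $T(H)$ sum to $O(K^2\log K)$, with an absolute constant. After that many sweeps the slopes are at most $2/K$.

Restart the clock, and apply Proposition~\ref{pr:epoch} with $H=2/K$. Together with \eqref{eq:A}, it gives
\[
\|\nabla v^n\|\le CK^{-1-\eta},\qquad T(2/K)\le n\le2T(2/K).
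\]
For small $H_0$, the slopes at time $T(2/K)$ are therefore again at most $2/K$. Repeating the argument extends the bound to all later $n$.

Finally, consider the sweep that produces $q^{(n+1)}$. Each update divides $\Psi(q_{k+1})-\Psi(q_{k-1})$ in the ratio $\ell_k:\ell_{k+1}$, up to a factor $1+O(K^{-\alpha})$. Applying this to the two halves of the sweep gives $d(q^{(n+1)})\le CK^{-\eta}$.
\end{proof}

\begin{remark}[Scope]
For large $K$, the mesh condition holds for equispaced levels. It also holds, with probability tending to one, for levels drawn independently from the source. No lower bound on the initial gaps is needed. The theorem does not assert that the iterates converge or that the fixed point is unique.
\end{remark}

\begin{remark}[A nowhere differentiable example]
If $\log f$ is a Brownian path plus a normalizing constant, then almost surely Theorem~\ref{th:main} applies to ALM with every $\eta<1/6$.
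\end{remark}

\section{Counterexamples and Discussion}\label{sec:sharp}
At $\alpha=1/p$, the terms $\kappa s_k^p$ in \eqref{eq:cons} can add up to a quantity of order one. We use them to hold the levels at a wrong point density.

\begin{prop}[Planting a fixed point]\label{pr:plant}
Let $g_0$ be smooth, and let $\nu$ be a smooth positive density with distribution function $V$. Put $\chi=\log\nu-g_0/3$, and for AEQ assume $\chi'>0$ on $[0,1]$. Fix $M\ge\max(1,\|\chi'/\nu\|)$, and let $a=(100M/K)^{1/p}$. For all large $K$ there are a level vector $q$ and a smooth function $\phi$ with the following properties, in which all constants are absolute.
\begin{enumerate}
\item $q$ is a fixed point for every density whose logarithm differs from $g_0+\phi$ by a constant on $\{q_0,\dots,q_N\}$.
\item $V(q_k)=\xi_k$ for even $k$, and $V(q_k)-V(q_{k-1})=(1+O(a))\ell_k/K$ for all $k$.
\item $\|\phi\|\le Ca$ and $\|\phi'\|\le CaK\|\nu\|$.
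\item $\phi(y)=0$ if $K|V(y)-\xi_k|\ge1/4$ for all $1\le k<N$. In particular $\phi(0)=\phi(1)=0$.
\end{enumerate}
\end{prop}
The proof is in Appendix~\ref{ap:plant}.

\begin{theorem}[Sharpness of the exponents]\label{th:sharp}
Let $\Lambda>1$.
\begin{enumerate}
\item[(a)] For each scheme there is a strictly positive $f\in C^{1/p}$ which, for infinitely many $K$, has a fixed point $q$ of mesh $O(1/K)$ with $\cR(q)\ge\Lambda\cR_K^*$.
\item[(b)] There is a strictly positive $f$, in $C^\alpha$ for every $\alpha<1/3$, with the following property. For infinitely many $K$, ALM started from the uniform quantizer reaches a fixed point $q$ in one sweep, and $\cR(q)\ge\Lambda\cR_K^*$.
\end{enumerate}
\end{theorem}
\begin{proof}
In both parts we build $g_j=g_{j-1}+\phi_j$ by applying Proposition~\ref{pr:plant} to $g_{j-1}$, a density $\nu_j$ and a number of levels $K_j\ge2K_{j-1}$. We take $K_j$ so large that $a$ and $\|\phi_j\|$ are at most $2^{-j}$. Let $Z_j$ be the finite set of levels in $(0,1)$ from the earlier stages. We shall arrange that $\phi_j=0$ on $Z_j$. Then all the planted vectors are fixed points for the single density $f\propto\exp(\lim g_j)$.

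(a) Fix $t>0$. Take $g_0=0$ and
\[
\nu_j\propto\exp(g_{j-1}(x)/3+t_jx),\qquad t_j\in[t,t+1/j].
\]
Then $\chi'=t_j>0$. As $\|g_j\|\le1$, the functions $\nu_j$ and $1/\nu_j$ are bounded uniformly in $j$. So one value of $M$ serves at every stage.

For integers $n_y$, $y\in Z_j\cup\{1\}$, that are not all zero, consider
\[
u\mapsto\sum_y n_y\int_0^y e^{g_{j-1}(x)/3+ux}\,dx .
\]
This is the Laplace transform of a nonzero function on $[0,1]$, so it has at most countably many zeros. We can therefore choose $t_j$ so that $1$ and the numbers $V_j(y)$, $y\in Z_j$, are linearly independent over $\mathbb Q$. The numbers $K\xi_k$, $1\le k<N$, all lie in $\mathbb Z+\frac12$ for ALM and in $\mathbb Z$ for AEQ. By Kronecker's theorem, there are arbitrarily large $K_j$ for which every $y\in Z_j$ satisfies the condition in item 4.

By item 3 and the geometric growth of $K_j$, the increment of $\log f$ over a distance $h$ is at most
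\[
C\sum_jK_j^{-1/p}\min(1,K_jh)\le Ch^{1/p}.
\]
So $f\in C^{1/p}$. The densities $\nu_j$ converge uniformly to $\nu\propto\lambda e^{tx}$. By item 2 and \eqref{eq:bennett}, the meshes are $O(1/K_j)$ and the distortion ratios tend to
\[
\Big(\int_0^1\lambda e^{tx}dx\Big)^2\int_0^1\lambda e^{-2tx}dx .
\]
Since $\lambda\ge e^{-2/3}$ for every $t$, this exceeds $\Lambda$ when $t$ is large.

(b) Take $g_0(x)=tx$ and $\nu_j=1$. The value $M_j=1+\|g_{j-1}'\|$ is known before $K_j$ is chosen. By Dirichlet's theorem on simultaneous approximation, there are arbitrarily large $K_j\ge e^{M_j}$ with $K_jy$ within $1/4$ of an integer for all $y\in Z_j$. Thus item 4 applies. By item 3, the $C^\alpha$ norm of $\phi_j$ is $O(K_j^{\alpha-1/3}\log^{1/3}K_j)$. This is summable for every $\alpha<1/3$.

By item 2, the planted vector has the same even levels as the uniform quantizer. So the first update of the odd levels lands on it. By \eqref{eq:bennett}, the distortion ratios tend to $\int\lambda^3$. As $\|\lim g_j-g_0\|\le1$, this exceeds $\Lambda$ for large $t$.
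\end{proof}

The cancellation in \eqref{eq:cons} comes from sampling the density at the levels themselves. The exact centroid responds to the density between the levels, and it enjoys no such protection.

\begin{prop}[Comparison with exact Lloyd-Max]\label{pr:lloyd}
For each $\Lambda>1$ there is a strictly positive $f$, in $C^\alpha$ for every $\alpha<1$, with the following property. For all large $j$ and $K=j!$, the uniform quantizer is a strict local minimum of the exact nearest-level mean square error, and its distortion is at least $\Lambda\cR_K^*$.
\end{prop}
The proof is in Appendix~\ref{ap:lloyd}. For this source and these $K$, Lloyd's iteration never leaves the uniform quantizer. By Theorem~\ref{th:main}, ALM from the same start attains $(1+o(1))\cR_K^*$.

\begin{remark}[Removing the defect]
Consider the modified rule with $\Theta_k(s)=s/6$ for all $k$. At interior indices it reads
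\[
q_k^+=\frac{f(q_{k-1})^{1/6}q_{k-1}+f(q_{k+1})^{1/6}q_{k+1}}{f(q_{k-1})^{1/6}+f(q_{k+1})^{1/6}} .
\]
At its fixed points $J_k$ is exactly constant. The proof of Theorem~\ref{th:fixed} then shows that they are asymptotically optimal for every continuous positive density. We make no claim about its iterates at that level of generality.
\end{remark}

\section{Conclusions}
For strictly positive densities on an interval, H\"older continuity guarantees asymptotic optimality exactly when its exponent exceeds $1/3$ for ALM and $1/2$ for AEQ. The guarantee covers all fixed points, and all iterates after $O(K^2\log K)$ sweeps from a start of small mesh. The secant approximation was introduced to save computation, but it also lets ALM escape traps that hold the exact algorithm. We have not determined whether the mesh condition in Theorem~\ref{th:main} can be dropped, nor the best exponent $\eta$ there.

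\appendices
\section{Proof of Proposition~\ref{pr:rule}}\label{ap:rule}
Rescale $[q_{k-1},q_{k+1}]$ to $[0,1]$. Then $\fa$ is proportional to $1+tx$, where $t=e^s-1>-1$.

\textit{ALM.} Suppose that a positive affine density has values $\rho_0,\rho_1$ at the ends of an interval. The derivative of its centroid with respect to the end carrying $\rho_1$ is
\[
\frac23\,\frac{\rho_1(2\rho_0+\rho_1)}{(\rho_0+\rho_1)^2}\in\Big(0,\frac23\Big).
\]
Each of $b^\pm$ moves with speed at most $1/2$ as $u$ varies. So the map from $u$ to the centroid of $[b^-,b^+]$ is a contraction of $[0,1]$ into $(0,1)$. It has a unique fixed point, which is smooth in $s$ by the implicit function theorem.

An interval with midpoint $x_0$ and length $l$ has centroid $x_0+tl^2/(12(1+tx_0))$. For $k=1$ this gives $\theta_1(s)=1/3+4s/81+O(s^2)$. By reflection, $\theta_K(s)=1-\theta_1(-s)$.

For interior $k$, put $y=2\theta_k-1=\tanh(\Theta_k/2)$. The centroid equation becomes
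\[
\tanh(s/2)=\frac{6y}{1-3y^2}.
\]
Hence $s/6=2y+30y^3+O(y^5)$, while $\Theta_k=2y+\frac23y^3+O(y^5)$. As $y=s/12+O(s^3)$, we get $\kappa=-\frac{88}{3}\cdot12^{-3}=-\frac{11}{648}$.

\textit{AEQ.} The equation is $u^2(1+tu/3)=(1-u)^2(1+tu)$, that is,
\[
2\log\frac u{1-u}=\log\frac{1+tu}{1+tu/3}.
\]
The left side increases from $-\infty$ to $\infty$, with derivative above $2/u$. The right side is bounded, with derivative below $1/u$. So the root is unique and smooth in $s$.

Expanding gives $2\Theta_k=\frac23tu-\frac49t^2u^2+O(s^3)$. The first order yields $u=\frac12+\frac s{24}+O(s^2)$. Then $tu=\frac s2+\frac{7}{24}s^2+O(s^3)$, and so $\Theta_k=\frac s6+\frac{s^2}{24}+O(s^3)$.

\section{Proof of Proposition~\ref{pr:smooth}}\label{ap:smooth}
We have $1/L_i+1/L_{i+1}\le\mu_i$. So $S$ is the transition matrix of a walk that jumps from $i$ to $i+1$ with probability $1/(\mu_iL_{i+1})$, jumps to $i-1$ with probability $1/(\mu_iL_i)$, and is killed at $0$ and $m+1$. Thus $\|S\|\le1$.

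Next, $\nabla S=(I+\nabla\partial)\nabla$. The matrix $I+\nabla\partial$ is stochastic, because $1/\mu_i\le\ell_{2i}$ and $1/\mu_{i-1}\le\ell_{2i-1}$. This gives the second assertion.

Use the Euclidean norms weighted by $\mu$ on $\mathbb R^m$ and by $L$ on $\mathbb R^{m+1}$. All weights lie in $[1/2,3]$. Summation by parts gives $\partial=-\nabla^*$, so $S=I-\nabla^*\nabla$. By Cauchy-Schwarz,
\[
\frac{(v_i-v_{i-1})^2}{L_i}\le\frac{v_{i-1}^2}{\ell_{2i-1}}+\frac{v_i^2}{\ell_{2i}},
\]
where terms with $v_0$ or $v_{m+1}$ are omitted. Summing gives $\|\nabla v\|_2\le\|v\|_2$, and hence $0\le S\le I$. The Poincar\'e inequality $\|v\|_2\le CK\|\nabla v\|_2$ now gives $\|S^j\|_2\le e^{-cj/K^2}$, which implies \eqref{eq:gap}.

By the spectral theorem, $\|\nabla S^j\|_2=\|S^j\partial\|_2\le C\br j^{-1/2}$. Splitting the power shows that $\|\partial\nabla S^j\|_2$ and $\|\nabla S^j\partial\|_2$ are at most $C\br j^{-1}$. A finite sequence $u$ that vanishes somewhere or changes sign satisfies
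\[
\|u\|^2\le C\|u\|_2\,\|(u_{i+1}-u_i)_i\|_2 .
\]
Apply this to $S^j\partial e$, which has zero boundary values, and to $\nabla S^jv$, which has weighted mean zero. It follows that every row of $S^j\partial$ and of $\nabla S^j$ has Euclidean norm at most $C\br j^{-3/4}$. So the entries within distance $R$ of the diagonal contribute at most $C\sqrt R\,\br j^{-3/4}$ to the absolute row sum.

In the coordinate $L_1+\dots+L_i$, the stopped walk is a martingale with steps at most $2$. By Azuma's inequality, the remaining entries contribute at most $Ce^{-cR^2/\br j}$. Taking $R=C\sqrt{\br j\log(j+2)}$ proves \eqref{eq:sm}.

\section{Proof of Proposition~\ref{pr:plant}}\label{ap:plant}
Over a distance $O(1/K)$, the functions $g_0$ and $\log\nu$ vary by $o(a)$. This is why the constants in $O(a)$ below are absolute once $K$ is large. We first choose the levels and the values $\psi_k$ that $\phi$ will take at them. Accordingly, $s_k$ stands for
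\begin{equation}\label{eq:spsi}
s_k=g_0(q_{k+1})-g_0(q_{k-1})+\psi_{k+1}-\psi_{k-1}.
\end{equation}

\textit{Even indices.} Set $q_k=V^{-1}(\xi_k)$. For integers $1\le l\le(N-11)/8$ put
\[
\psi_{8l+4}=2\epsilon_la,\qquad\psi_{8l+6}=\epsilon_la,
\]
where $\epsilon_l\in\{-1,0,1\}$ will be chosen later. All other even values $\psi_k$ are zero.

\textit{Odd indices.} For odd $k<N$, the number $s_k=O(a)$ is now known, and we define $q_k$ by \eqref{eq:update}. This gives item 2. For even $0<k<N$, the left side of \eqref{eq:fix} is then $O(a)$. Since $\Theta_k'(0)\ne0$, we can solve \eqref{eq:fix} for $s_k=O(a)$. By \eqref{eq:spsi}, this determines the odd values $\psi_k$ up to a common constant. We choose the constant so that $\psi_k=0$ at the largest odd $k\le N$. Now \eqref{eq:fix} holds for all $k$, and $\psi_0=\psi_N=0$.

\textit{Choice of the signs.} It remains to keep the odd values of size $O(a)$. Define
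\[
D_k=\chi(q_k)-\chi(0)-\sum_{j=1}^k\big(\Theta_j(s_j)-s_j/6\big).
\]
Telescoping \eqref{eq:fix} and \eqref{eq:spsi}, and using item 2, we obtain
\begin{equation}\label{eq:D}
D_k=(\psi_k+\psi_{k+1}-\psi_1)/6+O(a),\qquad 1\le k<N .
\end{equation}
For interior indices, $\theta_k(s)=1/2+s/24+O(s^2)$. So for even $k$ away from the ends, \eqref{eq:fix} gives $s_k=-(s_{k-1}+s_{k+1})/2+o(a)$. Consequently $(s_{8l+1},\dots,s_{8l+8})$ equals
\[
\epsilon_la\,\big(0,-1,2,-\tfrac12,-1,1,-1,\tfrac12\big)+o(a).
\]
These eight numbers do not depend on the other signs. The cubes of the listed coefficients sum to $\Sigma_3=6$, and their squares sum to $\Sigma_2=17/2$. By \eqref{eq:expand}, uniformly in $l$,
\begin{multline*}
D_{8l+8}-D_{8l}=\chi(q_{8l+8})-\chi(q_{8l})\\
-\kappa\Sigma_p\,\epsilon_l^p\,a^p+o(1/K).
\end{multline*}
The increment of $\chi$ is at most $8M/K$ in absolute value, while $|\kappa|\Sigma_pa^p\ge10M/K$. For ALM, the choices $\epsilon_l=\pm1$ therefore give increments of $D$ of opposite signs. For AEQ, the choices $\epsilon_l=0$ and $\epsilon_l=1$ do so, because $\min\chi'>0$.

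Choose the $\epsilon_l$ in order, each time moving $D$ in the direction of zero. We have $D_8=O(a)$, and each increment is $O(a^p)$. Hence $D_{8l}=O(a)$ throughout. Since $D_{k+1}-D_k=O(a)$, all $D_k$ are $O(a)$. By \eqref{eq:D} and our normalization, all $\psi_k$ are $O(a)$.

\textit{Interpolation.} Let $\varphi$ be a fixed smooth function supported in $[-1/8,1/8]$, with $\varphi(0)=1$. Set
\[
\phi(y)=\sum_{k=1}^{N-1}\psi_k\,\varphi\big(KV(y)-KV(q_k)\big).
\]
For large $K$ we have $K|V(q_k)-\xi_k|=O(a)<1/8$. So the supports are disjoint, and items 1, 3 and 4 follow.

\section{Proof of Proposition~\ref{pr:lloyd}}\label{ap:lloyd}
For every large $b$ there is a vector $\pi\in\mathbb R^b$ with
\begin{gather*}
\pi_1=0,\qquad\pi_b=1,\qquad\textstyle\sum_i\pi_i=\sum_ii\pi_i=0,\\
|\pi_{i+1}-\pi_i|\le C/b .
\end{gather*}
To see this, take $\pi_i=Q((i-1)/(b-1))$ with $Q$ a cubic. As $b\to\infty$, the four linear conditions tend, after normalization, to $Q(0)=0$, $Q(1)=1$ and $\int_0^1Q=\int_0^1xQ=0$. This system is nonsingular, as one sees in the Legendre basis. So $Q$ exists and has bounded coefficients.

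Choose a smooth positive density $f_0$ with $(\int f_0^{1/3})^{-3}>\Lambda$, and a large $j_0$. We construct step functions $F_j$ on the uniform partitions into $j!$ cells. Let $F_{j_0}$ consist of the cell averages of $f_0$.

To obtain $F_{j+1}$, divide each cell into $b=j+1$ parts. At each jump of $F_j$, subtract from the higher cell the size of the jump times $\pi$, oriented so that the entry $1$ is next to the jump. Both values next to that boundary then equal the smaller of the two old values. They do not change at later stages.

Let $\Delta_j$ be the largest jump of $F_j$. Then $\Delta_{j_0}\le\|f_0'\|/j_0!$ and
\[
\Delta_{j+1}\le\frac{C\Delta_j}{j+1},\qquad\|F_{j+1}-F_j\|\le C\Delta_j .
\]
So $F_j$ converges uniformly to a function $f$. For large $j_0$, it is positive and as close to $f_0$ as we wish. If $1/(j+1)!<|x-x'|\le1/j!$ with $j\ge j_0$, then
\[
|f(x)-f(x')|\le C\Delta_j\le C^j/j!\le C_\alpha|x-x'|^\alpha
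\]
for every $\alpha<1$.

Each correction is orthogonal to the affine functions on its cell. Hence, on each cell of stage $j$, the function $f$ has the same mass and first moment as the constant $F_j$. So $f$ is a density, and the uniform quantizer with $K=j!$ is stationary for it. By \eqref{eq:bennett}, the distortion ratio tends to $(\int f^{1/3})^{-3}>\Lambda$.

Let $P_k$ be the mass of cell $k$, and let $t_k=f(k/K)/K$ for $1\le k<K$. By construction $t_k=\min(P_k,P_{k+1})$. The Hessian of $\cR$ at the uniform quantizer is the quadratic form
\begin{multline*}
2\sum_{k=1}^KP_ku_k^2-\frac12\sum_{k=1}^{K-1}t_k(u_k+u_{k+1})^2\\
\ge P_1u_1^2+P_Ku_K^2+\frac12\sum_{k=1}^{K-1}t_k(u_k-u_{k+1})^2 .
\end{multline*}
It is positive definite, so the stationary point is a strict local minimum.

\end{document}
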